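# Linear Coordinates for Stationary Processes and a Sharp Threshold for the Bernoulli Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measuring angles between data sources requires a linear space whose points are stationary ergodic processes. We show that all strictly positive stationary processes over a finite alphabet form a real vector space. Its coordinates are the log odds ratios of two letters given the word between them, and they can be prescribed freely. Every square-summable choice gives a weak Bernoulli process. The result is a Hilbert space of ergodic processes that contains every strictly positive Markov chain of every order. In this space, convergence implies convergence in Ornstein's $\bar d$ metric, and angles can be estimated consistently from sample paths.

Our main theorem holds on any standard Borel state space. Suppose that the entropic partial correlations of a stationary process satisfy $r_n<1$ and $\limsup nr_n<1/2$, and that the past beyond lag $n$ adds $O(1/n)$ information about the next value. Then the process is isomorphic to an i.i.d. process. The constant $1/2$ is sharp, and such processes need not be strongly mixing. Over a finite alphabet, log odds ratios of size $o(1/n)$ therefore force the Bernoulli property, while size $O(1/n)$ does not even force ergodicity.

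## I. Preliminary Concepts

**Notation 1 (Processes).** Let $\Sigma$ be a finite alphabet with at least two letters, $\Sigma^\star$ the set of finite words, and $\lambda$ the empty word. We identify a stationary process $X=(X_i)_{i\in\mathbb Z}$ with its law $\mu$. We write $S$ for the left shift, $X_I$ or $X_a^b$ for the block indexed by an integer interval $I=[a,b]$, and $\mu_n$ for the law of $X_1^n$. Processes take values in $\Sigma$ unless stated otherwise.

Put $\mu(w)=\Pr(X_1^{|w|}=w)$. A process is *strictly positive* if $\mu(w)>0$ for every word $w$. The set $\mathcal S^+$ of these processes carries the topology of convergence of all word probabilities. The forward and backward predictions are
$$p_w(\tau)=\frac{\mu(w\tau)}{\mu(w)},\qquad q_w(\sigma)=\frac{\mu(\sigma w)}{\mu(w)}.$$

**Notation 2 (Information).** Relative entropy is denoted by $D$ and mutual information by $\mathbf I$, both with natural logarithms. Total variation distance $\mathrm{TV}$ is half the $\ell^1$ distance. Pinsker's inequality reads $\mathrm{TV}\le\sqrt{D/2}$.

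**Definition 1 (Ornstein Distance & Bernoulli Processes).** For laws $\nu,\nu'$ on $\Sigma^n$, let $\bar d_n(\nu,\nu')$ be the least expected fraction of disagreeing letters over all couplings. For stationary processes, $\bar d=\lim_n\bar d_n$.

A process is *Bernoulli* if its shift is measure-theoretically isomorphic to that of an i.i.d. process. It is *weak Bernoulli* if the total variation distance between the law of $(X_{\le0},X_{\ge n})$ and the product of its two marginals tends to zero.

We use three theorems from Ornstein's theory [20].

- **(O1)** A finite-valued ergodic process is Bernoulli if $\mathbb E\,\bar d_n\big(\mathrm{law}(X_1^n\mid X_{\le0}),\mu_n\big)\to0$. This includes all weak Bernoulli processes.
- **(O2)** If ergodic processes over $\Sigma$ converge to a Bernoulli process in word probabilities and in entropy rate, then they converge in $\bar d$.
- **(O3)** A system generated by an increasing sequence of Bernoulli factors is Bernoulli.

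**Remark 1 (The Earlier Construction).** Chattopadhyay [10], building on the group operation used in data smashing [11], proposed a Hilbert space structure on strictly positive stationary ergodic processes. There, processes are added by multiplying their next-letter distributions and normalizing. The inner product averages products of log ratios along a uniformly random history, and its completeness is argued in a sketch.

Example 1 below shows that those operations are discontinuous, and that the norm does not control even letter frequencies. We pursue the same goal with different operations, which agree with those of [10] on i.i.d. processes. No result of [10] is used.

## II. Interaction in Probability Tables

**Definition 2 (Tables & Interaction).** A *table* is a strictly positive probability distribution $T$ on $\Sigma\times\Sigma$. Its first and second marginals are denoted by $q$ and $p$. Let $\mathcal M$ be the space of real $\Sigma\times\Sigma$ matrices with zero row and column sums, with Euclidean norm $|\cdot|$.

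The *interaction* $\theta(T)\in\mathcal M$ is the orthogonal projection of the entrywise logarithm of $T$ onto $\mathcal M$. Thus $\log T-\theta(T)$ is a function of the row plus a function of the column. The largest log odds ratio of $T$ is
$$\Delta(\theta)=\max_{\sigma,\sigma',\tau,\tau'}\big[\theta(\sigma,\tau)+\theta(\sigma',\tau')-\theta(\sigma,\tau')-\theta(\sigma',\tau)\big].$$
Averaging over $\sigma',\tau'$, and Cauchy–Schwarz, give respectively the two inequalities
$$\max_{\sigma,\tau}|\theta(\sigma,\tau)|\le\Delta(\theta)\le2|\theta|.\tag{1}$$

**Lemma 1 (Free Choice of Interaction).** For strictly positive probability vectors $q,p$ and any $\theta\in\mathcal M$, exactly one table has marginals $q,p$ and interaction $\theta$. It depends continuously on $(q,p,\theta)$.

*Proof.* By Sinkhorn's theorem [23], rescaling the rows and columns of the positive matrix $(e^{\theta(\sigma,\tau)})$ produces exactly one matrix with the prescribed marginals.

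Suppose the data converge to $(q,p,\theta)$, and let $T$ be a limit point of the corresponding tables. It has marginals $q,p$ and satisfies
$$T(\sigma,\tau)T(\sigma',\tau')=c\,T(\sigma,\tau')T(\sigma',\tau),$$
where $c>0$ is the odds ratio prescribed by $\theta$. If $T(\sigma,\tau)=0$, we can choose $\sigma',\tau'$ making the right side positive, a contradiction. So $T$ is a table, and uniqueness gives continuity. ∎

**Lemma 2 (Consequences of Bounded Interaction).** Let $T$ be a table. Put $\Delta=\Delta(\theta(T))$ and $r=\tanh(\Delta/4)$.

1. We have $D(T\,\|\,q\otimes p)\le2\Delta^2$.
2. Every law $\nu$ on $\Sigma\times\Sigma$, with marginals $\nu_1,\nu_2$, satisfies
$$D(\nu_1\|q)+D(\nu_2\|p)\le(1+r)D(\nu\|T).$$
3. Let $a,a'$ be the conditional laws of the first letter given that the second is $\tau,\tau'$ respectively. Then
$$\mathrm{TV}(a,a')\le(e^\Delta-1)(1-\max a),\qquad D(a\|a')\le\Delta\,\mathrm{TV}(a,a'),\qquad a(\sigma)\ge q(\sigma)^{e^\Delta}.$$

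*Proof.* (1) Write $D_0=D(T\|q\otimes p)$. The laws $T$ and $q\otimes p$ have the same marginals. Hence, by Eq. (1) and Pinsker's inequality,
$$D_0\le D_0+D(q\otimes p\|T)=\sum(T-q\otimes p)\,\theta\le\Delta\sqrt{2D_0}.$$

(2) Fix $t>1+r$. Maximize $\sum T(\sigma,\tau)f(\sigma)g(\tau)$ over $f,g\ge0$ with $\|f\|_{L^t(q)}=\|g\|_{L^t(p)}=1$. Let $K,K^*$ be the two conditional expectation operators of $T$. At a maximizer, the equality case of Hölder's inequality gives $f^{t-1}\propto Kg$ and $g^{t-1}\propto K^*f$. In particular, $f$ and $g$ are strictly positive.

Birkhoff's contraction theorem [6] gives $\operatorname{osc}\log Kg\le r\operatorname{osc}\log g$, and likewise for $K^*$. Here $\operatorname{osc}$ means maximum minus minimum. Therefore
$$(t-1)\operatorname{osc}\log f\le r\operatorname{osc}\log g,\qquad(t-1)\operatorname{osc}\log g\le r\operatorname{osc}\log f.$$
So $f$ and $g$ are constant. Letting $t\downarrow1+r$ gives
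$$\mathbb E_T[fg]\le\|f\|_{1+r}\|g\|_{1+r}\qquad\text{for all }f,g\ge0.\tag{2}$$
Now take $f=(\nu_1/q)^{1/(1+r)}$ and $g=(\nu_2/p)^{1/(1+r)}$ in the variational inequality $D(\nu\|T)\ge\mathbb E_\nu\log(fg)-\log\mathbb E_T[fg]$.

(3) The function $\log(a'/a)$ has oscillation at most $\Delta$, and zero lies between its extremes. Thus $|a'-a|\le(e^\Delta-1)a$. For any letter $\sigma_0$ we have $\mathrm{TV}(a,a')\le\sum_{\sigma\ne\sigma_0}|a(\sigma)-a'(\sigma)|$. Taking $\sigma_0$ to maximize $a$ gives the first bound. The second follows from $D(a\|a')\le\sum(a-a')\log(a/a')$.

For the third, sum $T(\sigma',\tau)T(\sigma,\tau')\le e^\Delta T(\sigma,\tau)T(\sigma',\tau')$ over all $\tau'$ and over $\sigma'\ne\sigma$. With Bernoulli's inequality, this gives
$$\frac1{a(\sigma)}\le1+e^\Delta\Big(\frac1{q(\sigma)}-1\Big)\le q(\sigma)^{-e^\Delta}.\qquad∎$$

**Remark 2.** Birkhoff's theorem is used to obtain hypercontractive inequalities such as Eq. (2) by Gautier, Hein and Tudisco [13]. The link between hypercontractivity and relative entropy is classical [1], [18].

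## III. Vector Space of Stationary Processes

**Definition 3 (Coordinates of a Process).** For $\mu\in\mathcal S^+$ and $w\in\Sigma^\star$, let
$$T_w(\sigma,\tau)=\frac{\mu(\sigma w\tau)}{\mu(w)},\qquad\theta_w=\theta(T_w),\qquad\Delta_w=\Delta(\theta_w),\qquad a_n=\max_{|w|=n}\Delta_w.$$
The table $T_w$ has marginals $q_w,p_w$. Let $\theta_\circ$ be the projection of $(\log\mu(\sigma))_{\sigma\in\Sigma}$ onto the space $\mathbb R_0^\Sigma$ of vectors with sum zero.

For a binary alphabet, $\theta_w$ amounts to the single number
$$\log\frac{\mu(0w0)\,\mu(1w1)}{\mu(0w1)\,\mu(1w0)},$$
and $\Delta_w$ is its absolute value.

**Proposition 1 (Linear Coordinates).** The map $\mu\mapsto(\theta_\circ,(\theta_w)_w)$ is a homeomorphism from $\mathcal S^+$ onto the whole product space $\mathbb R_0^\Sigma\times\mathcal M^{\Sigma^\star}$. A process is Markov of order at most $m$ if and only if $\theta_w=0$ for all $|w|\ge m$.

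*Proof.* Let arbitrary coordinates be given. The vector $\theta_\circ$ determines the letter probabilities. Suppose positive probabilities have been assigned to all words of length at most $n+1$, with
$$\sum_\sigma\mu(\sigma w)=\mu(w)=\sum_\tau\mu(w\tau)\qquad(|w|\le n).\tag{3}$$
For $|w|=n$, the vectors $q_w,p_w$ are then known, and Lemma 1 determines $T_w$. We must set $\mu(\sigma w\tau)=\mu(w)T_w(\sigma,\tau)$. The marginal conditions on these tables are exactly Eq. (3) for words of length $n+1$.

Induction and Kolmogorov's extension theorem give a unique stationary process with the prescribed coordinates. Each word probability is a continuous function of finitely many coordinates, and conversely. Finally, $\theta_w=0$ says that the two letters adjacent to $w$ are conditionally independent. This holds for all $|w|\ge m$ exactly when $p_w$ depends only on the last $m$ letters of $w$. ∎

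**Definition 4 (Sum & Scalar Multiplication).** Processes in $\mathcal S^+$ are added and multiplied by real scalars coordinatewise.

Both operations are continuous, and the zero element is flat white noise. On i.i.d. processes they are the normalized product and the normalized power of probability vectors.

**Remark 3 (Related Parametrizations).** Proposition 1 is a finite-alphabet counterpart of Verblunsky's theorem, which says that partial autocorrelations are free coordinates for Gaussian processes [22]. Combining marginals with higher interactions is the idea of Amari's mixed coordinates [3]. Stationary vine copulas [7] also build processes from conditional dependence at successive lags. The proposition is elementary. The work lies in deciding which infinite coordinate sequences give well-behaved processes.

**Notation 3 (Partial Information).** For a stationary process on any standard Borel space, put
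$$\iota_n=\mathbf I(X_0;X_{n+1}\mid X_1^n),\qquad J_m=\sum_{n\ge m}\iota_n.$$
The chain rule gives
$$J_m=\mathbf I(X_{\le0};X_{m+1}\mid X_1^m),\qquad\mathbf I(X_{\le0};X_1^N)=\sum_{m<N}J_m.\tag{4}$$
Over a finite alphabet, $J_m=H(X_{m+1}\mid X_1^m)-h(\mu)$, where $h$ is the entropy rate. For $\mu\in\mathcal S^+$, Lemma 2(1) gives
$$\iota_n\le2\sum_{|w|=n}\mu(w)\Delta_w^2.\tag{5}$$

## IV. Hilbert Space of Weak Bernoulli Processes

**Definition 5 (Inner Product of Processes).** Let $\mathcal H$ consist of the $\mu\in\mathcal S^+$ with $\sum_w|\theta_w|^2<\infty$, and put
$$\langle\mu,\nu\rangle=\theta_\circ(\mu)\cdot\theta_\circ(\nu)+\sum_{w\in\Sigma^\star}\theta_w(\mu)\cdot\theta_w(\nu).$$

By Proposition 1, $\mathcal H$ is a Hilbert space in which the strictly positive Markov chains form a dense subspace. We now show that all its points are ergodic.

### A. Ergodicity

**Lemma 3 (Long Words Are Rare).** If $a_n\to0$, then $\max_{|w|=n}\mu(w)$ tends to zero faster than every power of $n$.

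*Proof.* Fix $\epsilon>0$. For all sufficiently long $w$ we have $e^{\Delta_w}\le1+\epsilon$. Lemma 2(3) then gives
$$\frac{p_{\sigma w}(\tau)}{p_w(\tau)}=\frac{q_{w\tau}(\sigma)}{q_w(\sigma)}\ge\Big(\frac{\mu(\sigma w)}{\mu(w)}\Big)^\epsilon.$$
So $p_w(\tau)/\mu(w)^\epsilon$ does not decrease when a letter is prefixed to a long word. It is therefore bounded below by some $c>0$, uniformly in $w$ and $\tau$.

If $|w|=n$, then $\mu(w)$ is a product of $n$ forward predictions, each at most $1-c\mu(w)^\epsilon$. Hence
$$nc\,\mu(w)^\epsilon\le\log(1/\mu(w))\le\mu(w)^{-\epsilon}/\epsilon,$$
which gives $\mu(w)\le(c\epsilon n)^{-1/(2\epsilon)}$. ∎

The next proof is a contraction argument in the spirit of Dobrushin's uniqueness method.

**Lemma 4 (Absence of Eigenfunctions).** If $\sum_w\Delta_w^s<\infty$ for some $s\in[2,\infty)$, then $\mu$ is weakly mixing.

*Proof.* Let $f\circ S=\zeta f$ with $|\zeta|=1$. We must show that $f$ is constant. Replacing $f$ by $f/(1+|f|)$, we may assume that it is bounded. Put $F(w)=\mathbb E[f\mid X_1^{|w|}=w]$. Stationarity gives
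$$F(w)=\sum_\tau p_w(\tau)F(w\tau)=\zeta\sum_\sigma q_w(\sigma)F(\sigma w).\tag{6}$$
Let $s'=s/(s-1)\in(1,2]$, and choose $n\ge1$ so large that
$$(s-1)^{1/s'}\Big(\sum_{|v|\ge n}(e^{\Delta_v}-1)^s\Big)^{1/s}\le\frac12.$$
Let $R$ be the supremum of $|F(w\tau)-F(w\tau')|$ and $|F(\tau w)-F(\tau'w)|$ over all $|w|\ge n$ and all letters $\tau,\tau'$. It is finite, and we show that $R\le R/2$.

Fix such $w,\tau,\tau'$. For $u\in\Sigma^\star$ define
$$Q(u)=\frac{\mu(uw\tau)}{\mu(w\tau)},\qquad Q'(u)=\frac{\mu(uw\tau')}{\mu(w\tau')},$$
$$t(u)=\mathrm{TV}(q_{uw\tau},q_{uw\tau'}),\qquad m(u)=1-\max q_{uw\tau}.$$
On words of length $k$, the functions $Q,Q'$ are probability laws $Q_k,Q_k'$. Since $Q(\sigma u)=Q(u)q_{uw\tau}(\sigma)$,
$$\sum_\sigma Q(\sigma u)^{s'}\le Q(u)^{s'}(1-m(u))^{s'-1}\le Q(u)^{s'}\big(1-(s'-1)m(u)\big).$$
Summing over $u$ and telescoping gives $\sum_uQ(u)^{s'}m(u)\le s-1$. Lemma 2(3), Hölder's inequality and $m^{s'}\le m$ now give
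$$\sum_uQ(u)t(u)\le\sum_uQ(u)m(u)(e^{\Delta_{uw}}-1)\le\frac12.\tag{7}$$

Put $G(u)=F(uw\tau)-F(uw\tau')$. The second identity in Eq. (6) implies
$$|G(u)|\le\sum_\sigma q_{uw\tau}(\sigma)|G(\sigma u)|+t(u)R.$$
Iterating and using Eq. (7), we obtain
$$|G(\lambda)|\le\sum_{|u|=k}Q(u)|G(u)|+R/2.\tag{8}$$

We claim that the sum in Eq. (8) tends to zero. The increments of the martingale $\mathbb E[f\mid X_1^j]$ tend to zero in $L^2$. Therefore $F(uw\tau)-F(uw)\to0$ in $Q_k$-probability, and $F(uw\tau')-F(uw)\to0$ in $Q_k'$-probability.

The chain rule, Lemma 2(3) and Eq. (7) give $D(Q_k\|Q_k')\le\frac12\sup_v\Delta_v$. Every event $E$ satisfies
$$Q_k(E)\log(1/Q_k'(E))\le D(Q_k\|Q_k')+\log2.$$
So the second convergence also holds in $Q_k$-probability. Since $G$ is bounded, the claim follows.

Thus $|F(w\tau)-F(w\tau')|\le R/2$. The same argument for the time-reversed process bounds $|F(\tau w)-F(\tau'w)|$ by $R/2$. Hence $R=0$.

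By Eq. (6) and the eigenfunction equation, $\mathbb E[f\mid X_I]$ is now unchanged when an interval of length at least $n$ is extended in either direction. Thus $f=F(X_1^n)$, and $F(X_{n+1}^{2n})=\zeta^nF(X_1^n)$ almost surely. Every word of length $2n$ has positive probability, so $F$ is constant on $\Sigma^n$. ∎

**Theorem 1 (Hilbert Space of Weak Bernoulli Processes).** Let $\mu\in\mathcal S^+$ satisfy $\sum_w\Delta_w^s<\infty$ for some finite $s>0$. Then $\mathbf I(X_{\le0};X_{\ge1})<\infty$ and $\mu$ is weak Bernoulli. In particular, every element of $\mathcal H$ is weak Bernoulli.

*Proof.* We may take $s\ge2$. Eq. (5) and Jensen's inequality give
$$\iota_n\le2\Big(\max_{|w|=n}\mu(w)\Big)^{2/s}\Big(\sum_w\Delta_w^s\Big)^{2/s}.$$
By Lemma 3 and Eq. (4), the number $E_0=\mathbf I(X_{\le0};X_{\ge1})=\sum_n(n+1)\iota_n$ is finite.

The remaining step is standard [4], [8], and we include it. The past and future tail fields of a finite-valued stationary process coincide modulo null sets [21]. Every finite tail-measurable partition therefore has entropy at most $E_0$, so the tail field has an atom. The shift permutes atoms and preserves measure, so some power of $S$ fixes this atom. By Lemma 4, the atom has full measure. Thus the tail field is trivial.

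Since $E_0<\infty$, the law of $(X_{\le0},X_{\ge1})$ has a density $\varphi(x,y)$ with respect to the product of its marginals. The corresponding density for $(X_{\le0},X_{\ge n})$ is $\mathbb E[\varphi(x,\cdot)\mid X_{\ge n}]$. For almost every $x$, reverse martingale convergence shows that this tends to $1$ in $L^1$. The $L^1$ distances are at most $2$, so we may integrate over $x$. ∎

The hypothesis cannot be weakened to $a_n\to0$, as Example 2 shows.

### B. Geometry and Data Streams

**Proposition 2 (Continuity in Ornstein's Metric).** If $\mu^j\to\mu$ in the weak topology of the Hilbert space $\mathcal H$, and in particular if $\mu^j\to\mu$ in norm, then $\bar d(\mu^j,\mu)\to0$.

*Proof.* The norms are bounded by some $B$, and word probabilities converge by Proposition 1. For any $\nu$ with $\|\nu\|\le B$, Eqs. (1) and (5) give
$$0\le J_m(\nu)\le8B^2\max_{|w|=m}\nu(w).$$
The conditional entropy $H(X_{m+1}\mid X_1^m)$ is continuous in word probabilities. Hence
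$$\limsup_j|h(\mu^j)-h(\mu)|\le8B^2\max_{|w|=m}\mu(w).$$
The right side tends to zero by Lemma 3. Theorem 1 and (O2) finish the proof. ∎

**Corollary 1 (To Theorem 1: Identifiability of Angles).** There are estimators $\hat\mu^{(n)}\in\mathcal H$, depending only on $X_1^n$, such that $\|\hat\mu^{(n)}-\mu\|\to0$ almost surely for every $\mu\in\mathcal H$. Thus the angle between two nonzero processes can be estimated consistently from one stream of each.

*Proof.* The closed ball $\mathcal H_m$ of radius $m$ is compact in the topology of word probabilities. Fix a word, and consider the variance of its empirical frequency over $2^j$ consecutive starting positions. This variance is continuous on $\mathcal H_m$, is nonincreasing in $j$, and tends to zero by ergodicity. By Dini's theorem it tends to zero uniformly. The probability of the word is also bounded away from zero on $\mathcal H_m$.

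We can therefore choose increasing integers $N_m$ with the following property. For every $\mu\in\mathcal H_m$, with probability at least $1-2^{-m}$, plug-in estimates of $\theta_\circ$ and $(\theta_w)_{|w|\le m}$ from $X_1^{N_m}$ are defined and have total Euclidean error at most $1/m$.

For $N_m\le n<N_{m+1}$, use these estimates and set all other coordinates to zero. If an estimate is undefined, output zero. The Borel–Cantelli lemma and $\sum_{|w|>m}|\theta_w|^2\to0$ give the result. ∎

## V. Threshold for the Bernoulli Property

Membership in $\mathcal H$ forces most of the $|\Sigma|^n$ interactions at length $n$ to be exponentially small. We now allow all of them to be of order $1/n$. In this section, processes take values in an arbitrary standard Borel space.

**Definition 6 (Entropic Partial Correlation).** For $n\ge0$, let $r_n$ be the least $r\in[0,1]$ such that every random variable $U$, jointly distributed with $X$, satisfies
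$$\mathbf I(U;X_0\mid X_1^n)+\mathbf I(U;X_{n+1}\mid X_1^n)\le(1+r)\,\mathbf I(U;X_0,X_{n+1}\mid X_1^n).\tag{9}$$

This is a conditional version of the hypercontractivity constant of [1], [18]. Apply Lemma 2(2) to the law of the two end letters given $U$ and $X_1^n$, and average. This gives
$$r_n\le\tanh(a_n/4)\qquad(\mu\in\mathcal S^+).\tag{10}$$

**Theorem 2 (Bernoulli Threshold).** Let $X$ be a stationary process such that

1. $r_n<1$ for every $n$, and $\limsup_n nr_n<1/2$;
2. $J_m\le C_0/(m+1)$ for some constant $C_0$ and all $m\ge0$.

Then $X$ is Bernoulli. If the bound on the limit superior is relaxed to $\le1/2$, then $X$ need not be ergodic.

Ergodicity is not assumed. Subsection A bounds the information that the past carries about each scale of the future. Subsection B shows that those bounds imply the Bernoulli property. Sharpness is proved in Example 3.

**Remark 4 (Earlier Criteria).** Bernoullicity is commonly deduced from the weak Bernoulli property, from Gaussian structure, or from regularity of the prediction $g$ given the infinite past. In the last setting, Johansson, Öberg and Pollicott [16] prove it when $\operatorname{var}_n\log g=o(n^{-1/2})$. Berger, Conache, Johansson and Öberg [5] prove uniqueness of the stationary measure when $\limsup\sqrt n\,\operatorname{var}_n\log g<2$, and note that their method does not give Bernoullicity.

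Theorem 2 concerns a different quantity, and we do not claim that it contains those results. It assumes no continuity in the infinite past, and it covers processes that are not strongly mixing in Rosenblatt's sense (Example 3).

### A. Information at Each Scale

**Notation 4.** For a finite interval $I\subset[1,\infty)$, put $\Phi(I)=\mathbf I(X_{\le0};X_I)$. Put $M(N)=\Phi([N,4N])$.

In this subsection we assume the hypotheses of Theorem 2. These quantities are then finite by Eq. (4). The next lemma adapts to intervals the local-to-global idea used for high-dimensional expanders [2], [12]. A sine weight controls the boundary terms.

**Lemma 5 (Short Blocks Carry Little Information).** There are $\gamma>0$ and $C_1$ with the following property. For $N\ge2$ and $1\le m\le N$, some interval $I\subset[N,4N]$ of length $m$, starting before $3N$, satisfies
$$\Phi(I)\le C_1(m/N)^\gamma M(N).$$

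*Proof.* Eq. (9) remains true when $r$ is increased. Replacing the $r_n$ by upper bounds, we may assume that $r_n=A/n$ for all large $n$, with $0<A<1/2$. Put
$$\gamma=1-2A,\qquad P_n=\prod_{j<n}\frac{1-r_j}{1+r_j}.$$
The sequence $P_n$ is nonincreasing and lies between two positive multiples of $(n+1)^{-2A}$.

For $c\in\mathbb Z+(n-1)/2$, let $\Phi_n(c)$ be the value of $\Phi$ on the interval with $n$ points and midpoint $c$. Set $\Phi_0=0$. If $2N<c<3N$ and $n\le2N$, this interval lies in $[N,4N]$.

Apply a translate of Eq. (9) with $U=X_{\le0}$. For $2N<c<3N$ and $n\le2N-2$, the chain rule gives
$$\Phi_{n+1}(c-\tfrac12)+\Phi_{n+1}(c+\tfrac12)\le(1+r_n)\Phi_{n+2}(c)+(1-r_n)\Phi_n(c).\tag{11}$$

Let $\psi(c)=\sin(\pi(c-2N)/N)$ on $(2N,3N)$, and let $\psi=0$ elsewhere. For every real $c$,
$$\psi(c-\tfrac12)+\psi(c+\tfrac12)\ge2\cos\!\Big(\frac\pi{2N}\Big)\psi(c)\ge\Big(2-\frac3{N^2}\Big)\psi(c).$$
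Write $M=M(N)$, and define
$$W_n=\sum_c\psi(c)\Phi_n(c),\qquad z_n=W_{n+1}-W_n.$$
Then $W_0=0$, and $0\le W_n\le NM$ for $n\le2N$. Multiplying Eq. (11) by $\psi(c)$ and summing gives
$$(1+r_n)z_{n+1}-(1-r_n)z_n\ge-\frac{3W_{n+1}}{N^2}\ge-\frac{3M}N.$$
Consequently,
$$\frac{z_n}{P_n}\le\frac{z_{n+1}}{P_{n+1}}+\frac{3M}{NP_{2N}}\qquad(0\le n\le2N-2).\tag{12}$$

Since $z_N+\dots+z_{2N-1}\le NM$, some $k\in[N,2N-1]$ has $z_k\le M$. For any $n<N$, iterating Eq. (12) from $n$ to $k$ gives $z_n/P_n\le7M/P_{2N}$. Hence
$$W_m\le\frac{7M}{P_{2N}}\sum_{n<m}P_n\le CMN(m/N)^\gamma,$$
where $C$ does not depend on $m$ or $N$.

The sum of $\psi$ is $\cot(\pi/(2N))$ over the integers and $1/\sin(\pi/(2N))$ over the half-integers. Both are at least $N/2$. So some $c\in(2N,3N)$ has $\Phi_m(c)\le2C(m/N)^\gamma M$. ∎

**Lemma 6 (Bounded Information per Scale).** The following two properties hold.

- **(P1)** For every positive integer $K$, $\sup_N\Phi([N,KN])<\infty$.
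- **(P2)** For every $\eta>0$ there is $\delta>0$ such that, for all large $N$, some interval $I\subset[N,4N]$ has $|I|\ge\delta N$ and $\Phi(I)\le\eta$.

*Proof.* Let $I=[a,b]$ with $a\ge1$. Adding one point on the right increases $\Phi$ by
$$\mathbf I(X_{\le0};X_{b+1}\mid X_I)\le\mathbf I(X_{<a};X_{b+1}\mid X_I)=J_{|I|}.$$
Summing these bounds gives
$$\Phi([a,b'])\le\Phi(I)+C_0\log(b'/|I|)\qquad(b'\ge b).\tag{13}$$

Choose $\delta_0\in(0,1)$ with $C_1(2\delta_0)^\gamma\le1/2$. For large $N'$, apply Lemma 5 with $N=\lfloor N'/3\rfloor$ and $m=\lceil\delta_0N\rceil$. The resulting interval starts before $N'$. Extending it to $4N'$ by Eq. (13), we get
$$M(N')\le\tfrac12M(\lfloor N'/3\rfloor)+C_0\log(16/\delta_0).$$
By induction, $M$ is bounded. Eq. (13) now gives (P1), and a second application of Lemma 5 gives (P2). ∎

### B. From Information to Coupling

Property (P2) lets us match two futures exactly on a small fraction of the time. Property (P1) shows that matching the remainder is a problem of the same kind. The optimal error therefore satisfies an inequality that forces it to vanish. The quantity we use is a variant of the blowing-up property of Marton and Shields [17].

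**Proposition 3 (Information Criterion for the Bernoulli Property).** Every stationary process satisfying (P1) and (P2) is Bernoulli.

*Proof.* Both properties survive letterwise quantization. Take increasing finite partitions that generate the Borel field of the state space. By (O3), it suffices to treat a finite alphabet.

*Step 1: every power of the shift is ergodic.* Let $E$ be $S^L$-invariant. Up to a null set, it is measurable with respect to $X_{\le0}$. Any finite window has a translate by a multiple of $L$ inside an interval supplied by (P2). Its mutual information with $1_E$ is therefore at most $\eta$, for every $\eta>0$. So $E$ is independent of $X$, and is trivial.

*Step 2: the optimal error.* Define
$$\Lambda=\sup_{C\ge1}\ \limsup_{n\to\infty}\ \sup\{\bar d_n(\nu,\nu'):\ \nu,\nu'\le C\mu_n\},$$
where $\nu,\nu'$ are probability laws on $\Sigma^n$. For each $B<\infty$ and $\epsilon\in(0,1)$, and all large $n$,
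$$D(\nu\|\mu_n),\,D(\nu'\|\mu_n)\le B\quad\Longrightarrow\quad\bar d_n(\nu,\nu')\le\Lambda+\epsilon.\tag{14}$$
Indeed, $\mathbb E_\nu(\log(\nu/\mu_n))_+\le B+1$. So the set where $\nu>C\mu_n$ has $\nu$-mass at most $(B+1)/\log C$, which is at most $\epsilon/4$ for large $C$. Conditioning on its complement moves $\nu$ by at most $\epsilon/4$ in total variation, and gives a law bounded by $2C\mu_n$. Treat $\nu'$ in the same way and apply the definition of $\Lambda$.

We show next that $\Lambda=0$.

*Step 3: coupling one block.* Fix $\eta>0$, take $\delta$ from (P2), and then fix $\epsilon\in(0,1/4)$. For large $N$, let $I=[a,L]$ be the interval from (P2). Put $\beta=|I|/L\ge\delta/4$ and $k=\lceil\epsilon N\rceil$. Define
$$U=X_{\le0},\qquad Y=X_{k+1}^{\,a-1-k},\qquad Z=X_I.$$
The length of $Y$ tends to infinity with $N$. Only $2k\le3\epsilon L$ positions of $[1,L]$ belong to neither $Y$ nor $Z$. By the chain rule, stationarity and (P1),
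$$\mathbf I(Y;U,Z)\le\mathbf I(Y;U)+\mathbf I(Z;U,Y)\le2\Phi([k,4N])\le B,$$
where $B>0$ depends on $\epsilon$ but not on $N$.

Call $(x,z)$ *bad* if the law of $Y$ given $(U,Z)=(x,z)$ has relative entropy greater than $B/\epsilon$ with respect to the law of $Y$. Put
$$b(x)=\Pr\big((x,Z)\text{ is bad}\mid U=x\big),\qquad t(x)=\mathrm{TV}\big(\mathrm{law}(Z\mid U=x),\mathrm{law}(Z)\big).$$
Markov's and Pinsker's inequalities give $\mathbb E\,b(U)\le\epsilon$ and $\mathbb E\,t(U)\le\sqrt{\eta/2}$.

Now fix $N$ so large that Eq. (14) applies at the length of $Y$, with entropy bound $B/\epsilon$. Let $\mu^x$ be the law of $X_1^L$ given $U=x$. Couple $\mu^x$ and $\mu^{x'}$ in three stages.

1. Couple the $Z$ blocks maximally. They differ with probability at most $t(x)+t(x')$.
2. Given these blocks, couple the conditional laws of $Y$ optimally. If neither side is bad, the expected fraction of disagreements in $Y$ is at most $\Lambda+\epsilon$.
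3. Sample the remaining letters from their conditional laws.

The block $Y$ occupies a fraction at most $1-\beta$ of $[1,L]$. With $g=\beta t+b$, we obtain, for all $x,x'$ in a set of full measure,
$$\bar d_L(\mu^x,\mu^{x'})\le(1-\beta)\Lambda+4\epsilon+g(x)+g(x').\tag{15}$$
Moreover,
$$2\,\mathbb E\,g(U)\le\beta\sqrt{2\eta}+2\epsilon.\tag{16}$$

*Step 4: coupling many blocks.* Keep $L$ and $g$ fixed. Fix any $C\ge1$, let $\nu\le C\mu_n$, and put $\ell=\lfloor n/L\rfloor$. Regard $\varphi=d\nu/d\mu_n$ as a function on $\Sigma^{\mathbb Z}$, and put $\tilde\nu=\varphi\mu$.

Let $U_j$ be the past $X_{\le jL}$, reindexed to end at time zero. Let $\varphi_j=\mathbb E_\mu[\varphi\mid X_{\le jL}]$. Let $\nu_j$ be the $\tilde\nu$-conditional law of the next $L$ letters given $X_{\le jL}$. It has density $\varphi_{j+1}/\varphi_j$ with respect to $\mu^{U_j}$. Martingale increments are orthogonal and $\mathbb E_\mu\varphi^2\le C$, so
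$$\frac1\ell\sum_{j<\ell}\mathbb E_{\tilde\nu}\mathrm{TV}(\nu_j,\mu^{U_j})=\frac1{2\ell}\sum_{j<\ell}\mathbb E_\mu|\varphi_{j+1}-\varphi_j|\le\frac12\sqrt{C/\ell}.\tag{17}$$
By Step 1 and the ergodic theorem for $S^L$,
$$\Big|\mathbb E_{\tilde\nu}\frac1\ell\sum_{j<\ell}g(U_j)-\mathbb E_\mu g(U)\Big|\le C\,\Big\|\frac1\ell\sum_{j<\ell}g(U_j)-\mathbb E_\mu g(U)\Big\|_{L^1(\mu)}\longrightarrow0.\tag{18}$$
Both estimates are uniform over $\nu\le C\mu_n$.

Given a second law $\nu'\le C\mu_n$, couple $\tilde\nu$ and $\tilde\nu'$ as follows. Draw their pasts up to time zero independently. Then draw successive blocks from $\bar d_L$-optimal couplings of $\nu_j$ and $\nu_j'$. These can be chosen measurably, because each solves a finite linear program.

The triangle inequality bounds the cost of block $j$ by
$$\mathrm{TV}(\nu_j,\mu^{U_j})+\bar d_L(\mu^{U_j},\mu^{U_j'})+\mathrm{TV}(\nu_j',\mu^{U_j'}).$$
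Fewer than $L$ letters of $[1,n]$ remain after the last block. Averaging and using Eqs. (15)–(18), we get
$$\bar d_n(\nu,\nu')\le(1-\beta)\Lambda+\beta\sqrt{2\eta}+6\epsilon+o(1).$$
Only the $o(1)$ term depends on $C$. Therefore
$$\Lambda\le(1-\beta)\Lambda+\beta\sqrt{2\eta}+6\epsilon,$$
and so $\Lambda\le\sqrt{2\eta}+24\epsilon/\delta$. Letting first $\epsilon\to0$ and then $\eta\to0$ gives $\Lambda=0$.

*Step 5: conclusion.* Fix $K$, and put $N=\lceil n/K\rceil$. By (P1), the law of $X_N^n$ given $X_{\le0}$ has bounded expected relative entropy with respect to its unconditional law. By Markov's inequality and Eq. (14), the expected $\bar d$ distance between these two laws tends to zero. The first $N-1$ letters cost at most $1/K$. Hence
$$\limsup_n\ \mathbb E\,\bar d_n\big(\mathrm{law}(X_1^n\mid X_{\le0}),\mu_n\big)\le1/K.$$
Since $K$ is arbitrary, (O1) applies. ∎

Lemma 6 and Proposition 3 prove the positive assertion of Theorem 2.

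**Corollary 2 (To Theorem 2: Finite Alphabets).** Every $\mu\in\mathcal S^+$ with $\limsup_n na_n<2$ is Bernoulli. In particular,
$$\mathcal B=\{\mu\in\mathcal S^+:na_n\to0\},\qquad\|\mu\|_{\mathcal B}=|\theta_\circ|+\sup_n(n+1)a_n,$$
is a Banach space of Bernoulli processes. Convergence in its norm implies convergence in $\bar d$.

*Proof.* Eq. (10) gives the first hypothesis of Theorem 2. Eq. (5) gives $J_m\le2\sum_{n\ge m}a_n^2$, and hence the second. By Proposition 1 and Eq. (1), $\mathcal B$ is a weighted $c_0$ sum of finite-dimensional spaces, so it is complete.

On bounded subsets of $\mathcal B$, we have $J_m\to0$ uniformly. The entropy rate is therefore continuous in norm, and (O2) applies. ∎

## VI. Examples

**Example 1 (Multiplying Predictions Is Discontinuous).** Let $G_{n,c}$ be the binary chain that tosses a fair coin unless its last $n$ letters are all $0$. In that case it emits $0$ with odds $c^n$. The mean gap between successive $1$'s is
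$$2-2^{1-n}+2^{-n}(1+c^n),$$
where the last term is the mean time per gap spent in the exceptional state.

For $c=3/2$, the exceptional state has vanishing frequency, so $G_{n,3/2}$ tends to white noise. For $c=9/4$, the mean gap diverges, so $G_{n,9/4}$ tends to the constant sequence $0$.

Under the operations of [10], $G_{n,9/4}$ is twice $G_{n,3/2}$. Its squared norm there is $2^{-n}n^2\log^2(9/4)$, which tends to zero. Thus doubling is discontinuous at white noise, and an almost constant stream can have arbitrarily small norm. Propositions 1 and 2 exclude both phenomena in $\mathcal H$.

**Example 2 (Non-ergodicity at Order $1/n$).** Choose $t$ uniformly from $[\frac12-\epsilon,\frac12+\epsilon]$, where $0<\epsilon<\frac12$, and toss a coin of bias $t$ forever. This process is strictly positive and not ergodic.

Given a word $w$ of length $n\ge1$ with $j$ ones, the posterior density of $t$ is proportional to $t^j(1-t)^{n-j}$ on that interval. The second derivative of its negative logarithm is at least $n/(\frac12+\epsilon)^2$. By the Brascamp–Lieb variance inequality [9], the posterior variance $V$ is at most the reciprocal of this bound.

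Direct calculation gives $\det T_w=V$ and $T_w(0,1)=T_w(1,0)\ge\frac14-\epsilon^2$. Therefore
$$\Delta_w=\log\Big(1+\frac V{T_w(0,1)^2}\Big)\le\frac4{(1-2\epsilon)^2\,n}.$$
Splitting a letter independently into several letters leaves these odds ratios unchanged. So the example exists over every alphabet.

Thus $o(1/n)$ cannot be replaced by $O(1/n)$ in the definition of $\mathcal B$. The example also shows that Theorem 1 fails if the sum over words is weighted by $|\Sigma|^{-|w|}$.

**Example 3 (Sharpness of the Threshold).** Every sequence $\alpha_n\in(-1,1)$ defines a centered stationary Gaussian process of unit variance, in which $X_0$ and $X_{n+1}$ have conditional correlation $\alpha_n$ given $X_1^n$ [22]. Nelson's inequality [19] is Eq. (2) for this Gaussian pair, with $r=|\alpha_n|$. The variational argument of Lemma 2(2) then gives
$$r_n\le|\alpha_n|.$$
We also have $\iota_n=-\frac12\log(1-\alpha_n^2)$. By [22, Section 2.7], the spectral measure has an atom at frequency zero exactly when
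$$\sum_n\prod_{j<n}\frac{1-\alpha_j}{1+\alpha_j}<\infty.$$

Take $\alpha_n=\frac1{2n}+\frac1{n\log n}$ for $n\ge3$, and $\alpha_n=0$ otherwise. The products are of order $1/(n\log^2n)$, so the atom exists and the process is not ergodic. Yet $r_n<1$, $\limsup nr_n\le1/2$, and $J_m=O(1/(m+1))$. This completes the proof of Theorem 2.

For comparison, fractionally integrated Gaussian noise of order $d\in(0,\frac12)$ has $\alpha_n=d/(n+1-d)$ [15]. It satisfies the hypotheses of Theorem 2. Its spectral density has a pole of order $2d$, so it is not strongly mixing [14]. The conclusion of Theorem 2 therefore cannot be strengthened to weak Bernoulli.

## VII. Summary, Conclusion & Future Work

Conditional log odds ratios make the strictly positive stationary processes a vector space. Its square-summable part is a Hilbert space of weak Bernoulli processes. The geometry of that space controls the rate of disagreement between optimally coupled streams, and it can be recovered from data. On general state spaces, when $J_m=O(1/m)$, entropic partial correlations force the Bernoulli property below the sharp threshold $\limsup nr_n=1/2$.

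Three questions remain open.

1. Over finite alphabets we have determined the critical order $1/n$, but not the constant. The best constant in Corollary 2 lies between $2$ and $4$.
2. We do not know whether the hypothesis on $J_m$ can be removed from Theorem 2.
3. Scaling toward white noise preserves angles, but we have not determined how angles change under a noisy channel acting on the letters.
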